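\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\ve}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Infinitely divisible privacy fails at the BBP threshold\\
sharp tails of the privacy loss for Gaussian spiked covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $f$-DP framework, a privacy guarantee is the trade-off function of a testing problem. Pandey, Maleki and Kulkarni \cite{PMK} showed that long compositions of nearly perfect mechanisms lead to an \textit{infinitely divisible} privacy loss, or to a mixture of such losses when the number of steps is random. They left open whether high dimensional testing, and the spiked covariance model in particular, produces limits of another kind. \textit{We show that it does at the Baik--Ben Arous--P\'ech\'e (BBP) threshold.}

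Release the sample covariance eigenvalues of $n$ real ($\beta=1$) or complex ($\beta=2$) Gaussian vectors in dimension $p$ with one spike, and compare two spikes at fixed positions $a<b$ in the critical window. Let $Y$ be the privacy loss divided by $\beta(b-a)/2$. For $1\ll t\ll\min(n,p)^{2/3}$ we prove that, under either hypothesis,
\[
\log \Pr(Y>t)\sim-\tfrac{\beta}{3}\,t^{3/2},\qquad \log \Pr(Y<-t)\sim-\tfrac{4\beta}{15}\,t^{3}.
\]
The powers are those of the Tracy--Widom law, and the constants are different. We deduce sharp asymptotics at both corners of every subsequential limit of the trade-off functions. No such limit is infinitely divisible or a mixture of infinitely divisible experiments, none can be post-processed into a nontrivial experiment of either type, and none satisfies Gaussian differential privacy with any parameter.
\end{abstract}

\section{Introduction, earlier work, and our contributions}

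A private mechanism should make two neighboring datasets hard to tell apart. Dong, Roth and Su \cite{DRS} measure this difficulty by the optimal curve of type II against type I errors. The curve is determined by the law of the log-likelihood ratio, also called the \textit{privacy loss}. A limit theorem for this law therefore identifies the curves that can serve as baselines for a large release.

\subsection{From product experiments to spiked covariance matrices}

The central limit theorem of \cite{DRS} gives Gaussian baselines. In \cite{PMK} this is extended to the class $\cI_T$ of infinitely divisible baselines, and to mixtures of them for a random number of steps. The argument rests on independence between the steps, and Section 3 of \cite{PMK} asks what happens without it. The authors expect that high dimensional testing yields new classes of limits, and they point to the Tracy--Widom law in the spiked covariance model. They also observe that this law describes the largest eigenvalue, so that the log-likelihood ratio could still have an infinitely divisible limit.

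Away from the BBP threshold \cite{BBP}, the known limits are indeed infinitely divisible. The log-likelihood ratio is asymptotically Gaussian below the threshold \cite{OMH,JO}, and local asymptotic normality holds above it for the related spiked $F$-ratios \cite{DJO}. At the threshold, the limit laws of the top eigenvalues are known \cite{BBP,BV}. They have been used to build confidence intervals \cite{BGS} and to count critical spikes \cite{GL}. The closest work on likelihood ratios that we know is \cite{JKOP}. It tests a subcritical null against a critical alternative in the Wigner model, and finds that the mean and variance diverge. This suggests looking for a nondegenerate limit with \textit{both} hypotheses in the critical window, which is our setting.

\subsection{Our contribution: Baselines outside the infinitely divisible class}

All results concern real or complex Gaussian data with a rank one spike and two fixed, distinct points of the critical window. We assume $\min(n,p)\to\infty$ and put no condition on $p/n$.
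\begin{itemize}
\item \textbf{Both tails of the privacy loss, with exact constants.} Theorem \ref{thm:tails} gives their logarithmic asymptotics throughout the range $1\ll t\ll\min(n,p)^{2/3}$.
\item \textbf{An answer to the question of \cite{PMK}.} By Theorem \ref{thm:limit}, every subsequential limit lies outside both classes of \cite{PMK}, and the finite sample curves eventually stay a positive distance from $\cI_T$. So their limit theorem cannot be extended to this model.
\item \textbf{The shape of the new baselines.} We determine both corners of the limiting curves. Their R\'enyi divergences of order $u$ grow like $u^2$ in one direction and like $\sqrt u$ in the other, with explicit constants. For a Gaussian baseline both are linear in $u$.
\end{itemize}

\textbf{Methods and their sources.} The upper tail is produced by one eigenvalue. The lower tail requires moving about $t^{3/2}$ of them, and its constant comes from an explicit free energy (Proposition \ref{prop:free}). We use the loop equations of Johansson \cite{Joh}, and our local law adapts the high moment argument of Bourgade, Mody and Pain \cite{BMP}. Loop equations were applied to a gas pushed by a wall in \cite{BEMN}, and large deviations of other edge statistics are studied in \cite{KLD,Tsai}. Excluding infinite divisibility by tail estimates is a classical idea, applied to the Tracy--Widom law itself in \cite{DM}.

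\section{Privacy at the BBP Threshold: Definitions and Motivations}

\subsection{Basics of trade-off functions and infinitely divisible baselines}

For probability measures $P,Q$, let $T(P,Q)(\alpha)$ be the least type II error of a test of $P$ against $Q$ at level $\alpha$. If $f=T(P,Q)$, then $f^{-1}=T(Q,P)$. By Blackwell's theorem, $T(P',Q')\ge T(P,Q)$ exactly when some Markov kernel maps $(P,Q)$ to $(P',Q')$; see \cite{DRS}. We write $G_\mu=T(N(0,1),N(\mu,1))$.

Suppose $P$ and $Q$ are equivalent, and let $q$ be the decreasing quantile function of $\log(dQ/dP)$ under $P$. The Neyman--Pearson lemma gives
\begin{equation}\label{eq:NP}
1-T(P,Q)(\alpha)=\int_0^\alpha e^{q(u)}\,du .
\end{equation}
The R\'enyi divergence of order $u>1$ is $D_u(Q\|P)=(u-1)^{-1}\log\int (dQ/dP)^u\,dP$.

\begin{definition}[Infinitely divisible baselines and their mixtures]
Call a law $P$ on $\R$ \textit{normalized} if $\int e^x\,dP=1$. The class $\cI_T$ consists of the curves $T(P,e^xP)$ with $P$ normalized and infinitely divisible. The class $\cM_T$ consists of the curves $T(P,e^xP)$ with $P=\int P^{(j)}\pi(dj)$ any mixture of normalized infinitely divisible laws.
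\end{definition}

The class $\cM_T$ contains $\cI_T$ and the limits obtained in \cite[Section 3.1]{PMK} from a random number of steps.

\subsection{Basics of the critically spiked model and the main theorem}

Let $X_1,\dots,X_n$ be independent centered Gaussian vectors in $\R^p$ ($\beta=1$) or circular Gaussian vectors in $\mathbb{C}^p$ ($\beta=2$), with covariance $I+hvv^*$ and $\|v\|=1$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\sum_iX_iX_i^*$. Their law does not depend on $v$. Put $\kappa=\beta/2$, $N=\min(n,p)$, $\lambda_+=(\sqrt n+\sqrt p)^2$, and
\[
\sigma_0=\sqrt p\,(n^{-1/2}+p^{-1/2})^{1/3},\qquad \sigma_1=\sqrt n\,(n^{-1/2}+p^{-1/2})^{1/3},\qquad \sigma=\sigma_0+\sigma_1 .
\]
Then $\sigma\sigma_0\sigma_1=\lambda_+$ and $\sigma_0,\sigma_1\ge N^{1/3}$. The rescaled eigenvalues are $x_i=(\lambda_i-\lambda_+)/\sigma$.

\begin{definition}[The critical window]
For $-\sigma_0\le c<\sigma_1$, let $P_c$ be the law of the eigenvalues when
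\[
h=h_c=\frac{\sigma_0+c}{\sigma_1-c}.
\]
Thus $h_0=\sqrt{p/n}$ is the BBP threshold, and $\PP:=P_{-\sigma_0}$ is the model without a spike. Write $L_{a,b}=\log(dP_b/dP_a)$, and for fixed $a<b$ put $f_{n,p}=T(P_a,P_b)$.
\end{definition}

\textbf{Interpretation as a composition.} Draw $v$ uniformly, keep it secret, and release $X_1,\dots,X_n$. The likelihood ratio depends only on the eigenvalues (see the proof of Lemma \ref{lem:LR}), so this release has trade-off function $f_{n,p}$. Each step is nearly perfect even if $v$ is disclosed, since it compares two variances whose ratio $(\sigma_1-a)/(\sigma_1-b)$ tends to $1$. The steps are dependent only through the hidden direction.

All limits below are taken along an arbitrary sequence of pairs $(n,p)$ with $N\to\infty$. A sequence of levels $t$ is \textit{admissible} if $t\to\infty$ and $t=o(N^{2/3})$.

\begin{theorem}[Tails of the privacy loss]\label{thm:tails}
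Fix $\beta\in\{1,2\}$ and real numbers $a<b$ and $w$. Let $Y=L_{a,b}/(\kappa(b-a))$. For every admissible $t$,
\begin{equation}\label{eq:tails}
t^{-3/2}\log P_w(Y>t)\to-\frac\beta3,\qquad t^{-3}\log P_w(Y<-t)\to-\frac{4\beta}{15}.
\end{equation}
\end{theorem}

For the Tracy--Widom law the corresponding constants are $2\beta/3$ and $\beta/24$ \cite{RRV}. We prove Theorem \ref{thm:tails} in Sections \ref{sec:tech} and \ref{sec:lower}, after deriving its consequences.

\subsection{Resolution of the infinite divisibility question}

\begin{theorem}\label{thm:limit}
Fix $\beta\in\{1,2\}$ and $a<b$, and let $d=b-a$. Every sequence with $N\to\infty$ has a subsequence along which $f_{n,p}$ converges uniformly. Every such limit $f_\infty=T(P_\infty,Q_\infty)$ has the following properties.
\begin{enumerate}
\item \textbf{Corners.} As $\alpha\downarrow0$,
\[
\log\frac{1-f_\infty(\alpha)}{\alpha}\sim d\Big(\frac{9\beta}{8}\Big)^{1/3}\Big(\log\frac1\alpha\Big)^{2/3},\qquad
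\log\frac{1-f_\infty^{-1}(\alpha)}{\alpha}\sim d\Big(\frac{15\beta^2}{32}\Big)^{1/3}\Big(\log\frac1\alpha\Big)^{1/3}.
\]
In particular, there is no $\mu$ with $f_\infty\ge G_\mu$.
\item \textbf{R\'enyi divergences.} As $u\to\infty$,
\[
D_u(Q_\infty\|P_\infty)\sim\frac{\beta}{6}\,d^3u^2,\qquad D_u(P_\infty\|Q_\infty)\sim\frac{\sqrt{10}\,\beta}{12}\,d^{3/2}\sqrt u .
\]
\item \textbf{No infinitely divisible post-processing.} If $f\in\cM_T$ and $f\ge f_\infty$, then $f(\alpha)\equiv1-\alpha$. In particular, $f_\infty\notin\cM_T$.
\end{enumerate}
Moreover, $\liminf_{N\to\infty}\inf_{f\in\cI_T}\|f_{n,p}-f\|_\infty>0$.
\end{theorem}

\begin{proof}
Since $t$ may grow arbitrarily slowly in Theorem \ref{thm:tails}, the loss $L_{a,b}$ is tight under both $P_a$ and $P_b$. Tightness under $P_b$ gives uniform integrability of $e^{L_{a,b}}$ under $P_a$. Hence, along a further subsequence of any subsequence, the law of $L_{a,b}$ under $P_a$ converges to a normalized law $P_\infty$. Put $dQ_\infty=e^xdP_\infty$. By \eqref{eq:NP} and Scheff\'e's lemma, $f_{n,p}\to T(P_\infty,Q_\infty)$ uniformly along it.

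The tails \eqref{eq:tails} pass to the variable $x/(\kappa d)$ under $P_\infty$. To see this, take $t_k\to\infty$ such that $\pm t_k$ are not atoms of this variable. Choose $(n_k,p_k)$ in the subsequence so far out that $t_k\le N_k^{1/3}$ and both tail probabilities at $t_k$ are within $e^{-t_k^4}$ of their limits. Then apply Theorem \ref{thm:tails} along $(n_k,p_k,t_k)$. Monotonicity covers the remaining levels.

1. Inverting the upper tail gives $q(\alpha)\sim\kappa d\,(3\beta^{-1}\log(1/\alpha))^{2/3}$. By \eqref{eq:NP},
\[
\frac{1-f_\infty(\alpha)}{\alpha}=\int_0^1e^{q(\alpha u)}\,du\ge e^{q(\alpha)}.
\]
The map $x\mapsto x^{2/3}$ is subadditive, so for small $\alpha$ we have $q(\alpha u)\le(1+\ve)q(\alpha)+C(\log(1/u))^{2/3}$. The integral is therefore also $O(e^{(1+\ve)q(\alpha)})$, which proves the first formula. The second follows in the same way from the quantile function of $-x$ under $Q_\infty$. This is asymptotic to $\kappa d\,(15(4\beta)^{-1}\log(1/\alpha))^{1/3}$, because tilting by $e^x$ does not change the leading term of a cubic tail. For $G_\mu$ the left side of the first formula is $O(\sqrt{\log(1/\alpha)})$, so $f_\infty\ge G_\mu$ is impossible.

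2. By Laplace's method, as $u\to\infty$,
\begin{align*}
\log\int e^{ux}dP_\infty&\sim\kappa\sup_{t>0}\big(dut-\tfrac23t^{3/2}\big)=\tfrac{\beta}{6}(du)^3,\\
\log\int e^{-ux}dP_\infty&\sim\kappa\sup_{t>0}\big(dut-\tfrac8{15}t^{3}\big)=\tfrac{\sqrt{10}\,\beta}{12}(du)^{3/2}.
\end{align*}

3. Let $f$ come from $P=\int P^{(j)}\pi(dj)$. Blackwell's theorem and Jensen's inequality give $\int e^{ux}dP\le\int e^{ux}dP_\infty$ for $u\notin(0,1)$. So almost every $P^{(j)}$ has all exponential moments. Let $\varsigma_j^2$ be its Gaussian variance and $\nu_j$ its L\'evy measure. The L\'evy--Khintchine formula for exponential moments \cite[Theorem 25.17]{Sato} and the normalization give
\[
\psi_j(u):=\log\int e^{ux}dP^{(j)}=\tfrac12\varsigma_j^2u(u-1)+\int\big(e^{ux}-1-u(e^x-1)\big)\,\nu_j(dx).
\]
The integrand is nonnegative for $u\notin(0,1)$. By part 2 and Fatou's lemma, there is $C$ such that for almost every $j$,
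\[
\liminf_{u\to\infty}\big(\psi_j(u)-Cu^3\big)<\infty,\qquad\liminf_{u\to\infty}\big(\psi_j(-u)-Cu^{3/2}\big)<\infty .
\]
Any mass of $\nu_j$ would make $\psi_j$ grow exponentially in one of the two directions. So $\nu_j=0$, and the second bound then forces $\varsigma_j=0$. Thus $P$ is the point mass at $0$ and $f(\alpha)\equiv1-\alpha$. By part 1, $f_\infty$ is not this curve.

Finally, suppose the last assertion fails. Then some $f_\infty$ is a uniform limit of curves in $\cI_T$. Derivatives of convergent convex functions converge almost everywhere, so by \eqref{eq:NP} the law $P_\infty$ is a weak limit of infinitely divisible laws. It is then infinitely divisible, contrary to part 3.
\end{proof}

\section{Technical results}\label{sec:tech}

We first bound the privacy loss by simple spectral statistics. We then control those statistics and prove the upper tail. With $\theta_*=\sigma_0/\sigma$, we will use twice the polynomial identity
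\begin{equation}\label{eq:square}
\lambda_+m^2+(n-p-\lambda_+)m+p=\lambda_+(m-\theta_*)^2 .
\end{equation}

\subsection{The privacy loss as an increment of a log-density}

Let $\phi_i(u)=u^{\kappa-1}e^{\kappa x_iu}\mathbf 1(u>0)/\Gamma(\kappa)$. For $-\sigma_0<c<\sigma_1$ define
\[
\ell(c)=\log(\phi_1*\dots*\phi_p)(\sigma_0+c),\qquad
A(c)=\kappa\int_0^c\frac{u^2\,du}{(1+u/\sigma_0)(1-u/\sigma_1)}-\log\Big(1+\frac c{\sigma_0}\Big).
\]
The next lemma rewrites the usual spherical integral formula (see \cite{OMH}).

\begin{lemma}\label{lem:LR}
For $c_1,c_2\in(-\sigma_0,\sigma_1)$ we have $L_{c_1,c_2}=\ell(c_2)-\ell(c_1)-A(c_2)+A(c_1)$.
\end{lemma}
\begin{proof}
Put $\theta=h_c/(1+h_c)=(\sigma_0+c)/\sigma$ and take $v$ uniform. The density of the sample relative to the unspiked model is
\[
(1-\theta)^{\kappa n}\,\E_v\exp\Big(\kappa\theta\sum_i|v_i|^2\lambda_i\Big).
\]
This is a function of the eigenvalues, so it equals $dP_c/d\PP$. The vector $(|v_i|^2)$ is Dirichlet$(\kappa,\dots,\kappa)$, and hence
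\[
(\phi_1*\dots*\phi_p)(u)=\frac{u^{\kappa p-1}}{\Gamma(\kappa p)}\,\E_v\exp\Big(\kappa u\sum_i|v_i|^2x_i\Big).
\]
Up to a constant independent of $c$, we get
\[
\log\frac{dP_c}{d\PP}=\ell(c)+\log\theta+\kappa\big[n\log(1-\theta)+\lambda_+\theta-p\log\theta\big].
\]
By \eqref{eq:square}, the derivative of the bracket in $c$ is $-c^2/((1+c/\sigma_0)(1-c/\sigma_1))$.
\end{proof}

Define the centered Stieltjes transform $s(z)=\sum_i(z-x_i)^{-1}-\sigma_0$.

\begin{lemma}[Deterministic bounds]\label{lem:det}
Let $-\sigma_0<c_1<c_2<\sigma_1$, $\Delta=c_2-c_1$ and $p\ge3$.
\begin{enumerate}
\item For $\ve\in(0,1)$ there is $C_\ve$, depending only on $\ve$, such that
\[
\ell(c_2)-\ell(c_1)\ge\kappa\Delta\big((1-\ve)x_1+\ve x_2\big)-C_\ve .
\]
\item Let $\gamma>x_1$. If $s(\gamma)+\sqrt{6|s'(\gamma)|}\le c_1$, then $\ell(c_2)-\ell(c_1)\le\kappa\Delta\gamma$. If $s(\gamma)-\sqrt{6|s'(\gamma)|}\ge c_2$, then $\ell(c_2)-\ell(c_1)\ge\kappa\Delta\gamma$.
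\end{enumerate}
\end{lemma}
\begin{proof}
1. For $\beta=2$ let $k=\phi_1$ and $B=1$. For $\beta=1$ let $k=\phi_1*\phi_2$ and $B\sim\mathrm{Beta}(\frac12,\frac12)$. In both cases $k(u)=\E_B\,e^{\kappa u(Bx_1+(1-B)x_2)}$ for $u>0$. Increasing functions of $B$ are positively correlated, so $k(u+\Delta)\ge k(\Delta)k(u)$. This is trivially true for $u\le0$ as well. Convolving with the remaining $\phi_i$ gives $\ell(c_2)-\ell(c_1)\ge\log k(\Delta)$. Now restrict the expectation defining $k(\Delta)$ to $B\ge1-\ve$.

2. Let $\Gamma_i$ be independent gamma variables with shape $\kappa$ and rate $\kappa(\gamma-x_i)$. The density of $\sum_i\Gamma_i-\sigma_0$ at $c$ is proportional to $e^{\ell(c)-\kappa\gamma c}$. Its mean is $s(\gamma)$ and its variance is $|s'(\gamma)|/\kappa\le2|s'(\gamma)|$. A sum of independent gamma variables is self-decomposable, and self-decomposable laws are unimodal \cite{Yam}. A mode of a unimodal law lies within $\sqrt3$ standard deviations of the mean \cite{JR}. So the density is nonincreasing on $[c_1,c_2]$ in the first case and nondecreasing in the second.
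\end{proof}

\textbf{Two reductions.} Admissibility is preserved by bounded shifts and by positive constant factors. Since $A(b)-A(a)=O(1)$, we may and do redefine
\[
Y=\frac{\ell(b)-\ell(a)}{\kappa(b-a)} .
\]
It also suffices to prove each bound in \eqref{eq:tails} up to a factor $1+O(\ve)$ in the level and in the constant, for every small $\ve>0$.

\subsection{The loop equation and a local law}

Fix an admissible $t$. Put $K=t^{3/2}$, $y_i=x_i/t$ and $\delta_j=\sqrt t/\sigma_j\to0$. Define
\[
S(z)=\frac{s(tz)}{\sqrt t}=\frac1K\sum_i\frac1{z-y_i}-\frac1{\delta_0},\qquad \omega(z)=1+\delta_0\delta_1z,
\]
\[
R(z)=S(z)^2-z\big(1+\delta_0S(z)\big)\big(1-\delta_1S(z)\big),\qquad V_z=\sum_i\frac{\omega(y_i)}{z-y_i}\,\partial_{y_i}.
\]
Note that $\omega(y_i)=\lambda_i/\lambda_+\ge0$, and that
\begin{equation}\label{eq:weighted}
\frac1K\sum_i\frac{\omega(y_i)}{z-y_i}=\omega(z)S(z)+\delta_1z+\text{a real constant}.
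\end{equation}
Let $z,z'$ lie in the upper half-plane $\Cp$. Taking imaginary parts in \eqref{eq:weighted} gives
\begin{equation}\label{eq:ward}
\frac1K\sum_i\frac{\omega(y_i)}{|z-y_i|^2}\le\frac{|\omega(z)S(z)|}{\Im z},
\qquad\text{hence}\qquad
|V_zS(z')|,\ |V_z\overline{S(z')}|\le\frac{|\omega(z')S(z')|}{\Im z\,\Im z'} .
\end{equation}
Below, $\E$ denotes expectation under $\PP$.

\begin{lemma}[Loop equation]\label{lem:loop}
For $z\in\Cp$ and a symmetric bounded $C^1$ function $\Phi(y)$ with bounded gradient,
\[
\E\Big[\Big(\kappa K^2R(z)+(1-\kappa)\sum_i\frac{\omega(y_i)}{(z-y_i)^2}\Big)\Phi+V_z\Phi\Big]=0 .
\]
\end{lemma}
\begin{proof}
Let $\zeta=\lambda_++\sigma tz$ and $m=\sum_i(\zeta-\lambda_i)^{-1}$. For $p\le n$ the unordered eigenvalues have density
\[
\varrho\propto\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}\prod_i\lambda_i^{\kappa(n-p+1)-1}e^{-\kappa\lambda_i}.
\]
Direct differentiation gives
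\[
\frac1\varrho\sum_i\partial_{\lambda_i}\Big(\frac{\lambda_i\,\varrho}{\zeta-\lambda_i}\Big)=\kappa\big[\zeta m^2+(n-p-\zeta)m+p\big]+(1-\kappa)\sum_i\frac{\lambda_i}{(\zeta-\lambda_i)^2}.
\]
We have $m=\theta_*(1+\delta_0S)$ and $1-m=(1-\theta_*)(1-\delta_1S)$. By \eqref{eq:square} the bracket equals
\[
\lambda_+(m-\theta_*)^2-\sigma tz\,m(1-m)=\lambda_+t\,\sigma^{-2}R(z).
\]
Multiply by $\sigma^2t^2\Phi/\lambda_+$ and integrate by parts against $\varrho$. The factor $\lambda_i$ removes the boundary terms.

For $p>n$, apply this to the $n$ nonzero eigenvalues. Interchanging $n$ and $p$ and replacing $m$ by $m-(p-n)/\zeta$ leaves the bracket unchanged. The zero eigenvalues do not contribute to the other terms, since $\omega$ vanishes on them.
\end{proof}

\textbf{A coupling.} Let $G$ be a standard $p\times n$ Gaussian matrix, let $v$ be uniform and independent of $G$, and put $\Sigma=I+h_cvv^*$. The eigenvalues of $GG^*$ have law $\PP$, and we mark quantities built from them with a superscript $0$. The eigenvalues of $\Sigma^{1/2}GG^*\Sigma^{1/2}$ have law $P_c$. Since $G^*\Sigma G-G^*G$ is positive semidefinite of rank at most one, the spectra interlace:
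\begin{equation}\label{eq:interlace}
y_{i+1}\le y_i^0\le y_i,\qquad |S(z)-S^0(z)|\le\frac1K\int_\R\frac{dy}{|z-y|^2}=\frac{\pi}{K\Im z}.
\end{equation}

\begin{lemma}[Local law]\label{lem:local}
For $z\in\Cp$ and $\ve>0$ there is $C=C(z,\ve)$ with the following property. For every admissible $t$, all large $N$, and all $c\in[-\sigma_0,\sigma_1)$,
\[
P_c\big(|S(z)+\sqrt z|>\ve\big)\le e^{-K^2/C},\qquad P_c\big(|S(z)|>u\big)\le e^{-u^2K^2/C}\quad\text{for all }u\ge C .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:interlace} it suffices to treat $\PP$. The quantity $R=R(z)$ is a quadratic polynomial in $S=S(z)$ whose coefficients tend to those of $S^2-z$. So for large $N$ we have $|S|^2\le C(1+|R|)$, and by \eqref{eq:ward} also $|V_zR|,|V_z\bar R|\le C(1+|R|)$.

For an integer $k\ge1$, take $\Phi=R^{k-1}\bar R^{k}$ in Lemma \ref{lem:loop} and let $r_k=(\E|R|^{2k})^{1/(2k)}$. H\"older's inequality and \eqref{eq:ward} give
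\[
K^2r_k^2\le CK(1+r_k)^{1/2}r_k+Ck(1+r_k).
\]
Hence $r_k^2\le Ck(1+r_k)/K^2$, and so $r_k\le C(\sqrt k/K+k/K^2)$. Markov's inequality with $k=\lceil uK^2\rceil$ yields
\[
\PP\big(|R|>C(\sqrt u+u)\big)\le e^{-2uK^2}\qquad(u\ge K^{-2}).
\]
Large $u$ gives the second claim. A small fixed $u$ gives the first, because $\Im S\le0$ implies $|S+\sqrt z|\le|S^2-z|/\Im\sqrt z$.
\end{proof}

\begin{corollary}\label{cor:good}
Fix $\ve\in(0,\frac12]$ and $g\in\R$. For admissible $t$ and large $N$, the following hold under every $P_c$.
\begin{enumerate}
\item[(a)] $P_c(x_2<-t)\le e^{-t^3/C_0}$, where $C_0$ is an absolute constant.
\item[(b)] Outside an event of probability at most $e^{-K^2}$, the inequality $y_1\le g-\ve$ implies $|s'(gt)|\le1$.
\item[(c)] Outside an event of probability at most $e^{-K^2/C(\ve)}$, the inequality $x_1\le(1-\ve)t$ implies $S(1)\le0$ and
\[
\ell(c_2)-\ell(c_1)\le\kappa t(c_2-c_1)\qquad\text{whenever }-\sqrt t/2\le c_1<c_2<\sigma_1 .
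\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $I(\eta)=-\Im S(i\eta)/\eta=K^{-1}\sum_j(y_j^2+\eta^2)^{-1}$. If $y_2<-1$, then $I(1/9)\le81/K+2I(1)$. By Lemma \ref{lem:local}, outside an event of the stated probability the values $I(1/9)$ and $I(1)$ are within $1/10$ of $3/\sqrt2$ and $1/\sqrt2$. For large $K$ these statements are incompatible.

(b) If $y_1\le g-\ve$, then $|s'(gt)|\le2t^{-2}\sum_j|g+i\ve-y_j|^{-2}\le2|S(g+i\ve)|/(\ve\sqrt t)$. Apply the second bound of Lemma \ref{lem:local}.

(c) Let $z=1+i\ve$. For $u\ge\ve$ we have $1/u\le(u+\ve)/(u^2+\ve^2)$, so $S(1)\le\Re S(z)-\Im S(z)$. Since $\Re\sqrt z-\Im\sqrt z\ge3/4$, Lemma \ref{lem:local} gives $S(1)\le-2/3$ outside the exceptional event. Together with (b), this gives $s(t)+\sqrt{6|s'(t)|}\le-\sqrt t/2$. Apply Lemma \ref{lem:det}(2) with $\gamma=t$.
\end{proof}

\subsection{The upper tail}

\begin{proof}[Proof of the first limit in Theorem \ref{thm:tails}]
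We use repeatedly that $A(c)=\kappa K(\rho^3/3+o(1))$ when $c/\sqrt t\to\rho$.

First, we bound the largest eigenvalue. Let $c_1/\sqrt t\to\rho\in[0,1)$ and $c_2=\sqrt t$. On $\{x_1>t,\ x_2\ge-t\}$, Lemmas \ref{lem:LR} and \ref{lem:det}(1) give
\[
L_{c_1,c_2}\ge\kappa K\big[(1-\rho)(1-2\ve)-(1-\rho^3)/3+o(1)\big].
\]
We have $P_{c_1}(L_{c_1,c_2}\ge u)\le e^{-u}$. Using Corollary \ref{cor:good}(a) and letting $\ve\downarrow0$, we obtain
\begin{equation}\label{eq:top}
\limsup K^{-1}\log P_{c_1}(x_1>t)\le-\tfrac\kappa3(1-\rho)^2(2+\rho).
\end{equation}
By Corollary \ref{cor:good}(c), $P_w(Y>t)\le P_w(x_1>(1-\ve)t)+e^{-K^2/C}$. So \eqref{eq:top} with $\rho=0$ gives the upper bound, with constant $2\kappa/3=\beta/3$.

Second, we change measure. Let $c=(1+\ve)\sqrt t$ with $\ve$ small. We claim that
\begin{equation}\label{eq:typical}
P_c\big(t<x_1\le(1+2\ve)^2t\big)\to1 .
\end{equation}
The upper inequality follows from \eqref{eq:top} at level $(1+2\ve)^2t$. For the lower one, let $c'=(1+\ve/2)\sqrt t$ and apply Corollary \ref{cor:good}(c) at level $(1+\ve)t$. Outside an event of vanishing probability, $x_1\le t$ implies
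\[
L_{c',c}\le\kappa K\Big[\int_{1+\ve/2}^{1+\ve}(1+\ve-u^2)\,du+o(1)\Big]\to-\infty .
\]
Since $P_c(L_{c',c}\le-u)\le e^{-u}$, the claim follows.

By \eqref{eq:typical} and Corollary \ref{cor:good}(c) at level $(1+3\ve)^2t$, with $P_c$-probability tending to one we have both $x_1>t$ and
\[
L_{w,c}\le\kappa K\big[(1+3\ve)^2(1+\ve)-(1+\ve)^3/3+o(1)\big]=\kappa K\big[\tfrac23+O(\ve)\big].
\]
Therefore $P_w(x_1>t)\ge\frac12\exp(-\kappa K[\frac23+O(\ve)])$. Finally, Lemma \ref{lem:det}(1) and Corollary \ref{cor:good}(a) give $P_w(Y>(1-3\ve)t)\ge P_w(x_1>t)-e^{-K^2/C_0}$.
\end{proof}

\section{How a very negative privacy loss arises}\label{sec:lower}

\textbf{Intuition.} By Lemma \ref{lem:det}, the event $Y<-t$ essentially asks for two things: $y_1<-1$ and $S(-1)\le0$. The first alone would lead to the Tracy--Widom constant. The second pushes the eigenvalues further. We compute the joint cost by tilting the unspiked model.

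\subsection{The free energy of the tilted spectrum}

For $\tau>0$ and $g\le1$ define
\[
M(\tau,g)=\E\big[e^{-\kappa K^2\tau S(g)}\mathbf 1(y_1<g)\big],\qquad F_N(\tau,g)=\frac{\log M(\tau,g)}{\kappa K^2}.
\]
Let $r>\max(0,g)$ be the unique solution of $\tau=2r^{3/2}(r-g)$. It depends smoothly on $(\tau,g)$. Put $D=r-g$ and
\[
F(\tau,g)=2r^2D-\tfrac78rD^2-\tfrac1{12}D^3 .
\]
Substituting $d\tau=3\sqrt r\,D\,dr+2r^{3/2}dD$ and $dg=dr-dD$, one checks that
\begin{equation}\label{eq:grad}
\partial_\tau F=\frac{8r-3D}{8\sqrt r},\qquad\partial_gF=rD+\frac{D^2}4 .
\end{equation}

\begin{proposition}\label{prop:free}
For every admissible $t$ and every $\tau>0$, we have $F_N(\tau,-1)\to F(\tau,-1)$.
\end{proposition}

\begin{proof}
The integrand in $M$ equals $e^{\kappa K^2\tau/\delta_0}\prod_ie^{-\kappa K\tau/(g-y_i)}\mathbf 1(y_i<g)$. It is smooth in $y$ and $g$, with bounded derivatives. Let $\PP_{\tau,g}$ be the probability measure whose density relative to $\PP$ is proportional to it. For large $N$ the function $F_N$ is finite and $C^1$ on any given compact set of parameters, and
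\begin{equation}\label{eq:gradN}
\partial_\tau F_N=-\E_{\tau,g}S(g),\qquad\partial_gF_N=-\tau\,\E_{\tau,g}S'(g).
\end{equation}

\textbf{Step 1: rough bounds.} On $\{y_1<g\}$ we have $S(g)\ge S(1)\ge\Re S(1+i)$. Hence $M(\tau,g)\le\E e^{\kappa K^2\tau|S(1+i)|}$. The Gaussian tail in Lemma \ref{lem:local} shows that $F_N$ is bounded above when $\tau$ is bounded. By Jensen's inequality, $F_N\le C\tau$ for $\tau\le1$.

In the other direction, $M(\tau,1)\ge\PP(y_1\le\frac12,\ S(1)\le0)$. This tends to $1$ by \eqref{eq:top} with $c_1=0$, by \eqref{eq:interlace}, and by Corollary \ref{cor:good}(c). Thus
\begin{equation}\label{eq:start}
-o(1)\le F_N(\tau,1)\le C\tau\qquad(0<\tau\le1).
\end{equation}

\textbf{Step 2: convergence of the gradient.} We prove the following claim. \textit{Suppose that along a subsequence $(\tau_N,g_N)\to(\tau,g)$, where $\tau>0$ and $g_N\le1$, and that $F_N(\tau_N,g_N)$ is bounded below. Then $\nabla F_N(\tau_N,g_N)\to\nabla F(\tau,g)$.} It is enough to prove this along a further subsequence. We omit the index on $\tau_N,g_N$ in finite $N$ formulas.

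The squared $L^2(\PP)$ norm of $d\PP_{\tau,g}/d\PP$ is $M(2\tau,g)/M(\tau,g)^2\le e^{CK^2}$. By Cauchy--Schwarz and Lemma \ref{lem:local}, all moments of $S(z)$ stay bounded under $\PP_{\tau,g}$, for each $z\in\Cp$.

Recall that a Nevanlinna function is an analytic function on $\Cp$ with nonnegative imaginary part. Those with a given bound at $z=i$ form a compact set under locally uniform convergence, and this convergence implies vague convergence of their representing measures. So along a subsequence $S$ converges in law to some $S_\infty$, where $-S_\infty$ is a Nevanlinna function whose measure is supported in $(-\infty,g]$. In particular, $S_\infty$ extends analytically across $(g,\infty)$ and is real there.

Let $\tilde S=\omega S$. The vector field $V_z$ multiplies the density of $\PP_{\tau,g}$ by $-\kappa K^2\tau V_zS(g)$, and \eqref{eq:weighted} gives
\[
V_zS(g)=\frac1K\sum_i\frac{\omega(y_i)}{(z-y_i)(g-y_i)^2}=\frac{\tilde S(z)-\tilde S(g)-(z-g)\tilde S'(g)}{(z-g)^2}.
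\]
Let $\Phi$ be a fixed polynomial in the values of $S$ and $\bar S$ at finitely many points of $\Cp$. Apply Lemma \ref{lem:loop} to $\Phi$ times the density and divide by $\kappa K^2$. By \eqref{eq:ward} and the moment bounds,
\begin{equation}\label{eq:tilted}
\E_{\tau,g}\Big[\Big((z-g)^2R(z)-\tau\tilde S(z)+\tau\tilde S(g)+\tau(z-g)\tilde S'(g)\Big)\Phi\Big]=O(1/K).
\end{equation}

Put $H(z)=(z-g)^2(S_\infty(z)^2-z)-\tau S_\infty(z)$. For distinct $z_1,z_2,z_3\in\Cp$, the second divided difference $H[z_1,z_2,z_3]$ is a polynomial in the values $S_\infty(z_j)$. Let $\Phi$ be the complex conjugate of the same polynomial in the values $S(z_j)$. Take the second divided difference of \eqref{eq:tilted} at these points. The terms containing $\tilde S(g)$ and $\tilde S'(g)$ are affine in $z$ and cancel exactly. In the limit, $|H[z_1,z_2,z_3]|^2$ has expectation zero.

Using a countable dense set of triples, we see that $H$ is almost surely affine. Lemma \ref{lem:unique} below then shows that
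\[
H(z)=\tau\,\partial_\tau F+(z-g)\,\partial_gF .
\]
Now take $\Phi=1$ in \eqref{eq:tilted} and compare imaginary and real parts at one point $z$. This gives
\[
-\E_{\tau,g}\tilde S(g)\to\partial_\tau F,\qquad-\tau\,\E_{\tau,g}\tilde S'(g)\to\partial_gF .
\]
Since $\omega(g)\to1$ and $\omega'\to0$, the same limits hold with $S$ in place of $\tilde S$. By \eqref{eq:gradN}, the claim follows.

\textbf{Step 3: integration.} Fix $\tau_0\in(0,1)$, and let $\chi(u)$, $0\le u\le1$, be the segment from $(\tau_0,1)$ to $(\tau,-1)$. Put
\[
e_N(u)=(F_N-F)(\chi(u))-(F_N-F)(\chi(0)).
\]
Let $u_N$ be the first $u$ with $|e_N(u)|=1$, or $1$ if there is none. By \eqref{eq:start}, $F_N\circ\chi$ is bounded below on $[0,u_N]$, uniformly in $N$. Step 2 and compactness give $\sup_{[0,u_N]}|e_N'|\to0$. Hence $u_N=1$ for large $N$, and $e_N(1)\to0$. Therefore
\[
\limsup|F_N(\tau,-1)-F(\tau,-1)|\le C\tau_0+|F(\tau_0,1)| .
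\]
As $\tau_0\downarrow0$ with $g=1$, we have $r\to1$ and $D\to0$. So the right side tends to $0$.
\end{proof}

It remains to prove the uniqueness statement used in Step 2.

\begin{lemma}\label{lem:unique}
Let $\tau>0$, and let $-S_\infty$ be a Nevanlinna function that extends analytically across $(g,\infty)$ with real values there. Suppose that
\[
(z-g)^2\big(S_\infty(z)^2-z\big)-\tau S_\infty(z)=H_0+H_1(z-g)
\]
for constants $H_0,H_1$. Then $H_0=\tau\,\partial_\tau F(\tau,g)$ and $H_1=\partial_gF(\tau,g)$.
\end{lemma}
\begin{proof}
The constants are real, because the left side is real for $z>g$. Put $W(\xi)=\tau/2-\xi^2S_\infty(g+\xi)$. Then
\[
W(\xi)^2=\Pi(\xi):=\xi^5+g\xi^4+H_1\xi^3+H_0\xi^2+\tau^2/4 .
\]
Since $W$ is analytic in $\Cp$, the nonreal zeros of $\Pi$ have even multiplicity. As a square root of a polynomial, $W$ extends continuously to $\R$, and it is real wherever $\Pi\ge0$. We have $\Pi\ge0$ on $(0,\infty)$, $\Pi(0)>0$ and $\Pi(-\infty)=-\infty$. Let $-r$ be the largest negative zero of $\Pi$.

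We claim that $\Pi\le0$ on $(-\infty,-r]$. Otherwise $\Pi>0$ between two negative zeros. On that interval $S_\infty(g+\xi)$ is real, and hence nonincreasing. Then $W(\xi)/\xi^2=\tau/(2\xi^2)-S_\infty(g+\xi)$ is strictly increasing there. It also vanishes at both ends, which is a contradiction.

Thus $-r$ is the only zero of odd multiplicity, and
\[
W(\xi)=\pm\sqrt{\xi+r}\,(\xi^2+B_1\xi+B_0)
\]
with $B_0,B_1$ real. The sign is $+$, because $\Im S_\infty(g+i\eta)\le0$ for large $\eta$. For a Nevanlinna function, $\eta|S_\infty(g+i\eta)|$ stays bounded as $\eta\downarrow0$. So $W(0)=\tau/2$, that is, $\sqrt r\,B_0=\tau/2$.

Comparing the coefficients of $\xi^4$ and $\xi$ in $\Pi$ gives $2B_1+r=g$ and $B_0^2+2rB_0B_1=0$. With $D=r-g$, it follows that $B_1=-D/2$, $B_0=rD$ and $\tau=2r^{3/2}D$. So $r$ and $D$ are the numbers in the definition of $F$. The coefficients of $\xi^2$ and $\xi^3$ now give
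\[
H_0=2r^2D-\tfrac34rD^2,\qquad H_1=rD+\tfrac14D^2,
\]
which agree with \eqref{eq:grad}.
\end{proof}

\begin{corollary}\label{cor:cost}
For every $\ve>0$ there is $\eta>0$ such that, for admissible $t$ and large $N$,
\begin{align*}
\PP\big(y_1<-1,\ S(-1)\le\eta\big)&\le e^{-\kappa K^2(8/15-\ve)},\\
\PP\big(y_1<-1,\ S(-1)\le-\eta\big)&\ge e^{-\kappa K^2(8/15+\ve)} .
\end{align*}
\end{corollary}
\begin{proof}
At $g=-1$ we have $\partial_\tau F=(5r-3)/(8\sqrt r)$, and $r$ increases with $\tau$. Let $\tau_*$ correspond to $r=3/5$ and $D=8/5$. Then
\[
F(\tau_*,-1)=\frac{144}{125}-\frac{168}{125}-\frac{128}{375}=-\frac8{15}.
\]
The first probability is at most $e^{\kappa K^2\tau_*\eta}M(\tau_*,-1)$. Proposition \ref{prop:free} gives the first bound for small $\eta$.

For the second, take $\tau>\tau_*$ and put $u=\partial_\tau F(\tau,-1)>0$. Under $\PP_{\tau,-1}$, the mean of $e^{-\kappa K^2\tau'S(-1)}$ is $M(\tau+\tau',-1)/M(\tau,-1)$. Chernoff's bound with small $\tau'$ of either sign, together with Proposition \ref{prop:free}, shows that $S(-1)\to-u$ in probability under this measure. Undoing the tilt gives
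\[
\PP\big(y_1<-1,\ -2u\le S(-1)\le-u/2\big)\ge\tfrac12M(\tau,-1)\,e^{-2\kappa K^2\tau u}.
\]
Choose $\tau$ close to $\tau_*$, so that $u$ is small and $F(\tau,-1)$ is close to $-8/15$. Then take $\eta\le u/2$.
\end{proof}

\subsection{The lower tail}

\begin{proof}[Proof of the second limit in Theorem \ref{thm:tails}]
Fix $\ve\in(0,\frac14)$ and take $\eta$ from Corollary \ref{cor:cost}. We use the coupling \eqref{eq:interlace} with $c=w$. Events of probability $O(e^{-K^2})$ are negligible, since $\kappa(8/15+\ve)<1$.

\textbf{Upper bound.} By Corollary \ref{cor:good}(a), there is $C_1\ge1$ with $P_w(x_2<-C_1t)\le e^{-K^2}$. Suppose that $x_2\ge-C_1t$ and $Y<-(1+3\ve)t$. Lemma \ref{lem:det}(1), with $\ve/C_1$ in place of $\ve$, forces $y_1\le-1-\ve$ for large $N$. By Corollary \ref{cor:good}(b) we may assume $|s'(-t)|\le1$.

Since $Y<-t$, Lemma \ref{lem:det}(2) gives $s(-t)<b+\sqrt6$. So $S(-1)\le\eta$ for large $N$. As $y_i^0\le y_i$, we also have $y_1^0<-1$ and $S^0(-1)\le\eta$. Hence
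\[
P_w\big(Y<-(1+3\ve)t\big)\le e^{-\kappa K^2(8/15-\ve)}+2e^{-K^2}.
\]

\textbf{Lower bound.} Put $g=-1+\ve$ and $g'=-1+2\ve$. Let $\mathcal A$ be the event
\[
y_1^0<-1,\qquad S^0(-1)\le-\eta,\qquad |(s^0)'(gt)|\le1 .
\]
It depends only on $G$. By Corollaries \ref{cor:cost} and \ref{cor:good}(b), its probability is at least $e^{-\kappa K^2(8/15+\ve)}-e^{-K^2}$. We show that on $\mathcal A$ the spike is unlikely to create an eigenvalue above $g$.

Let $\zeta=\lambda_+\omega(g)$ and $\theta=(\sigma_0+w)/\sigma$, so that $\Sigma^{-1}=I-\theta vv^*$. We have $y_1<g$ exactly when $\zeta\Sigma^{-1}-GG^*$ is positive definite. On $\mathcal A$ this is equivalent to
\[
Z:=\zeta\theta\,v^*(\zeta-GG^*)^{-1}v<1 .
\]
For real $u_i$, the variable $\sum_i|v_i|^2u_i$ has mean $p^{-1}\sum_iu_i$ and variance at most $2p^{-2}\sum_iu_i^2$. Also $\lambda_+\theta_*^2=p$ and $w/\sigma_0=o(\delta_0)$. On $\mathcal A$ and for large $N$, it follows that
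\[
\E[Z\mid G]=\omega(g)\Big(1+\frac w{\sigma_0}\Big)\big(1+\delta_0S^0(g)\big)\le1-\frac{\delta_0\eta}2,\qquad
\operatorname{Var}(Z\mid G)\le\frac{3}{\sigma_0^2}=\frac{3\delta_0^2}t .
\]
By Chebyshev's inequality, $y_1<g$ with conditional probability at least $\frac12$.

When this happens, the inequalities $y_{i+1}\le y_i^0$ give
\[
S(g')\le\frac1{K\ve}+S^0(g')\le-\frac\eta2,\qquad|s'(g't)|\le\frac1{(\ve t)^2}+1\le2 .
\]
So $s(g't)+\sqrt{6|s'(g't)|}\le a$ for large $N$, and Lemma \ref{lem:det}(2) yields $Y\le g't$. Therefore
\[
P_w\big(Y\le-(1-2\ve)t\big)\ge\tfrac12\big(e^{-\kappa K^2(8/15+\ve)}-e^{-K^2}\big).
\]
Since $\frac8{15}\kappa K^2=\frac{4\beta}{15}t^3$ and $\ve$ is arbitrary, the proof is complete.
\end{proof}

\section{Conclusion and Future Work}

The infinitely divisible description of limiting baselines in \cite{PMK} does not extend to two critical spikes in the Gaussian rank one covariance model, even if mixtures are allowed. The reason is visible in the tails. The lower tail is too light for a Gaussian component or for negative jumps, and the upper tail is too light for positive jumps. The Tracy--Widom behavior anticipated in \cite{PMK} appears in the powers $3/2$ and $3$.

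Our estimates give the leading term of the logarithm of each tail. They hold along every sequence, so we did not need to decide whether the limiting curve is unique, and we make no claim about that. The next terms of the expansions remain to be found. It would also be useful to know whether the constants $\beta/3$ and $4\beta/15$ persist for non-Gaussian data, and what replaces them when several spikes are critical.

\begin{thebibliography}{99}
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \textit{Ann. Probab.} 33, 2005.
\bibitem{BV} A. Bloemendal and B. Vir\'ag. Limits of spiked random matrices I. \textit{Probab. Theory Related Fields} 156, 2013.
\bibitem{BEMN} G. Borot, B. Eynard, S. N. Majumdar and C. Nadal. Large deviations of the maximal eigenvalue of random matrices. \textit{J. Stat. Mech.}, 2011.
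\bibitem{BMP} P. Bourgade, K. Mody and M. Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \textit{Comm. Math. Phys.} 390, 2022.
\bibitem{BGS} A. Bykhovskaya, V. Gorin and S. Sodin. How weak are weak factors? Uniform inference for signal strength in signal plus noise models. arXiv:2507.18554.
\bibitem{DJO} P. Dharmawansa, I. M. Johnstone and A. Onatski. Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875.
\bibitem{DM} J. A. Dom\'inguez-Molina. The Tracy--Widom distribution is not infinitely divisible. \textit{Statist. Probab. Lett.} 123, 2017.
\bibitem{DRS} J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. \textit{J. R. Stat. Soc. B} 84, 2022.
\bibitem{GL} P. Y. Gaudreau Lamarre. Recovering parameters from edge fluctuations: beta-ensembles and critically-spiked models. arXiv:2503.14414.
\bibitem{Joh} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \textit{Duke Math. J.} 91, 1998.
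\bibitem{JR} N. L. Johnson and C. A. Rogers. The moment problem for unimodal distributions. \textit{Ann. Math. Statist.} 22, 1951.
\bibitem{JKOP} I. M. Johnstone, Y. Klochkov, A. Onatski and D. Pavlyshyn. Spin glass to paramagnetic transition in spherical Sherrington--Kirkpatrick model with ferromagnetic interaction. arXiv:2104.07629.
\bibitem{JO} I. M. Johnstone and A. Onatski. Testing in high-dimensional spiked models. \textit{Ann. Statist.} 48, 2020.
\bibitem{KLD} A. Krajenbrink and P. Le Doussal. Linear statistics and pushed Coulomb gas at the edge of $\beta$-random matrices: four paths to large deviations. \textit{EPL} 125, 2019.
\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. \textit{Ann. Statist.} 41, 2013.
\bibitem{PMK} A. Pandey, A. Maleki and S. Kulkarni. Infinitely divisible privacy and beyond I: resolution of the $s^2=2k$ conjecture. arXiv:2512.00734.
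\bibitem{RRV} J. A. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \textit{J. Amer. Math. Soc.} 24, 2011.
\bibitem{Sato} K. Sato. \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{Tsai} L.-C. Tsai. Exact lower-tail large deviations of the KPZ equation. \textit{Duke Math. J.} 171, 2022.
\bibitem{Yam} M. Yamazato. Unimodality of infinitely divisible distribution functions of class $L$. \textit{Ann. Probab.} 6, 1978.
\end{thebibliography}

\end{document}
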